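\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Extremal and Typical Conditioning of Endpoint Trees\\ in Weighted Histopolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A family of $N$ intervals with endpoints on a grid of $N+1$ points is unisolvent for weighted polynomial histopolation exactly when its endpoint graph is a tree. We ask how large the spectral condition number of the interval matrix of such a family can be, and how large it usually is. For trees of diameter $D\ge5$, we determine the maximum up to a factor $1+O(1/D)$, uniformly in $N$. It follows that the maximum over all unisolvent families is $\gamma N^2+O(N)$, where $\gamma\approx0.4360$ is the maximum of an explicit function of one variable. The worst trees have diameter about $0.654N$ for large $N$, so they are neither paths nor stars. For a uniformly random unisolvent family, the condition number divided by $N^{7/4}$ converges in distribution to a positive functional of the Brownian excursion. Finally, for the Chebyshev weight of the first kind, with the Chebyshev--Lobatto grid and the orthonormal basis, we obtain the sharp asymptotic maximum and the limit law for the moment matrix itself.

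\medskip\noindent
\textbf{Keywords} Histopolation $\cdot$ Interval matrix $\cdot$ Condition number $\cdot$ Graph Laplacian $\cdot$ Random tree

\smallskip\noindent
\textbf{Mathematics Subject Classification (2020)} 65D05 $\cdot$ 15A12 $\cdot$ 05C50 $\cdot$ 60C05
\end{abstract}

\section{Introduction}

Histopolation recovers a polynomial from its integrals over prescribed intervals, possibly taken against a weight~\cite{BE,GN}. The choice of the intervals decides whether the problem is unisolvent, and also how much the reconstruction amplifies errors in the data. The second issue has been investigated for particular classes of segments in~\cite{BS}, and for consecutive cells with Jacobi weights in~\cite{GNSa,GNSc}. When the intervals are unions of cells of a fixed grid, the moment matrix is the product of a zero-one \emph{interval matrix} $A_\cS$ and the moment matrix of the cells~\cite{GN}. The first factor contains all the dependence on the family $\cS$.

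Guessab, Nudo and Serra-Capizzano~\cite{GNS} showed that $\cS$ is unisolvent precisely when the graph joining the endpoints of its intervals is a tree, and they expressed $A_\cS^{-1}$ through the paths of this tree. They computed the spectral condition number for the nested family, whose tree is a star, and for a sliding-window family, whose tree is a path. For $N$ intervals, both are asymptotic to $4N/\pi$. They also gave a general lower bound, which never exceeds $N$, and asked how the topology of the tree influences the conditioning of the moment matrix. Since $A_\cS$ and its inverse have entries in $\{0,\pm1\}$, one always has $\kappa_2(A_\cS)\le N^2$. This leaves two questions. Which unisolvent family is the worst conditioned, and what happens for a typical one?

In this paper, we answer both questions asymptotically. We first fix the diameter $D$ of the tree and bound $\|A_\cS\|_2$ and $\|A_\cS^{-1}\|_2$, to leading order, by $a(D/N)N$ and $b(D/N)N$, for explicit functions $a$ and $b$. The first bound favours short trees and the second favours long ones. We then construct, for each $D\ge5$, a single family that attains both bounds up to a factor $1+O(1/D)$. Optimizing the diameter gives
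\[
\max_{\cS}\kappa_2(A_\cS)=\gamma N^2+O(N),\qquad
\gamma=\max_{0<d\le1}a(d)b(d)\approx0.4360.
\]
Next, we show that a uniformly random unisolvent family has a condition number of order $N^{7/4}$, and we identify the limit law. The linear growth of the two known examples is therefore exceptional. Finally, we transfer these results to the moment matrix for the first kind Chebyshev weight on the Chebyshev--Lobatto grid, in the orthonormal basis. The extremal constant is then multiplied by $\pi/2$, and the random limit by $\pi/\sqrt6$.

Several ingredients have a history outside histopolation. Comparing two graph Laplacians through a matrix of paths is the basis of support theory~\cite{BH}; see also~\cite{FS} for the spectra of incidence matrices. Fallat and Kirkland~\cite{FK} proved that, among trees of given order and diameter, the algebraic connectivity is minimized by a path with the remaining vertices attached as leaves, as evenly as possible, to its two ends. Our bound for $A_\cS^{-1}$ is a quantitative form of this fact, proved with the bottleneck matrices of~\cite{KNS}. The random limit rests on the continuum random tree of Aldous~\cite{Al}, whose Laplacian is studied in~\cite{CH}. The results of~\cite{FK,KNS,Al,CH} concern the shape of one tree, whereas $\kappa_2(A_\cS)$ also depends on how the tree is placed on the grid. To our knowledge, the sharp bound for $\|A_\cS\|_2$, the simultaneous attainment of the two bounds, and the asymptotics of the condition number are new.

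The material is arranged as follows. Section~\ref{sec:pencil} expresses the two norms through graph Laplacians. Section~\ref{sec:upper} contains the upper bounds, and Section~\ref{sec:extremal} the extremal families. Random families are treated in Section~\ref{sec:random}, and Chebyshev moment matrices in Section~\ref{sec:cheb}.

\section{Interval matrices and graph Laplacians}\label{sec:pencil}

In this section, we fix the notation and recall what we need from~\cite{GNS}. Let $-1=x_0<\dots<x_N=1$, and let $\cE$ be the family of cells $e_j=[x_{j-1},x_j]$. Let $\omega\in L^1(-1,1)$ be positive almost everywhere, and let $p_0,\dots,p_{N-1}$ be a basis of the polynomials of degree less than $N$. For a family $\cS$ of $N$ distinct intervals $s_i=[x_{\ell_i},x_{r_i}]$, $\ell_i<r_i$, the moment matrix and the interval matrix are
\[
[M_\cS]_{i,k+1}=\int_{s_i}p_k(x)\omega(x)\,dx,\qquad
[A_\cS]_{ij}=\begin{cases}1,&\ell_i<j\le r_i,\\0,&\text{otherwise}.\end{cases}
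\]
The endpoint graph $\mathcal G_\cS$ has vertices $0,\dots,N$ and edges $\{\ell_i,r_i\}$. By~\cite[Section~2]{GNS}, we have $M_\cS=A_\cS M_\cE$, and
\[
M_\cS\text{ is nonsingular}\iff A_\cS\text{ is nonsingular}\iff\mathcal G_\cS\text{ is a tree}.
\]
We denote by $\mathfrak U_N$ the set of these unisolvent families. The order of the intervals does not affect singular values and is disregarded. Thus $\mathfrak U_N$ is in bijection with the labelled trees on $n=N+1$ vertices. The \emph{diameter} $D_\cS$ is the number of edges of a longest path in $\mathcal G_\cS$.

From now on, $\|\cdot\|$ is the Euclidean or spectral norm, and $X^+$ is the pseudoinverse of $X$. Unless stated otherwise, $C$ and the constants implied by $O(\cdot)$ are absolute.

For $u=(u_0,\dots,u_N)^\top$, set $[\nabla u]_j=u_j-u_{j-1}$, $j=1,\dots,N$. Since $[A_\cS\nabla u]_i=u_{r_i}-u_{\ell_i}$, the matrices
\[
L_\cS=\nabla^\top A_\cS^\top A_\cS\nabla,\qquad L_\cE=\nabla^\top\nabla
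\]
are the Laplacians of $\mathcal G_\cS$ and of the path $0,1,\dots,N$. For positive semidefinite matrices $X,Y$ whose kernel consists of the constant vectors, we write
\[
\varrho(Y,X)=\max_{u\text{ nonconstant}}\frac{u^\top Yu}{u^\top Xu}
=\bigl\|(X^+)^{1/2}Y(X^+)^{1/2}\bigr\|.
\]
As $\nabla$ is surjective, every $\cS\in\mathfrak U_N$ satisfies
\begin{equation}\label{eq:pencil}
\|A_\cS\|^2=\varrho(L_\cS,L_\cE),\qquad \|A_\cS^{-1}\|^2=\varrho(L_\cE,L_\cS).
\end{equation}

\section{Upper bounds in terms of the diameter}\label{sec:upper}

In this section, we bound the two norms in~\eqref{eq:pencil} separately. Both proofs estimate an area by the Cauchy--Schwarz inequality, in the spirit of classical proofs of sharp inequalities between a function and its derivative~\cite{Na}.

\subsection{The norm of the interval matrix}

Let $t_0\approx0.3675$ be the positive root of $3t^4+7t^2=1$. For $t_0\le t\le2/3$, let $q(t)\in[0,1)$ be the nonnegative root of
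\begin{equation}\label{eq:q}
F(t,q):=(4-t^2)q^2+20tq+9t^2-4=0.
\end{equation}
In this range, $F$ is strictly increasing in both variables. Hence $q(t)$ decreases strictly to $q(2/3)=0$. The identity
\[
(1+t^2)^2F\Bigl(t,\frac t{1+t^2}\Bigr)=(3t^4+7t^2-1)(3t^2+4)
\]
gives
\begin{equation}\label{eq:qbound}
q(t)\le\frac t{1+t^2},\quad\text{with equality at }t=t_0.
\end{equation}
For $0\le t\le2/3$, we define
\[
\xi(t)=4\arctan\frac t2,\qquad
\zeta(t)=\begin{cases}
\dfrac\pi2-\arctan\dfrac{2t}3-2\arctan t,&t\le t_0,\\[2mm]
2\arctan q(t),&t\ge t_0.
\end{cases}
\]
The two expressions agree at $t_0$, because the real part of $(3+2\ii t)(1+\ii t)^2(1+t^2+\ii t)^2$ is $(1-7t^2-3t^4)(3+t^2)$. Thus $\zeta$ is continuous and decreases strictly from $\pi/2$ to $0$, while $\xi$ increases from $0$. The relations
\begin{equation}\label{eq:a}
d=\frac{\zeta(t)}{\xi(t)+\zeta(t)},\qquad a(d)=\frac1{\xi(t)+\zeta(t)}
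\end{equation}
therefore define a positive continuous function $a$ on $[0,1]$, with
\[
a(0)=\frac1{4\arctan(1/3)},\qquad a(1)=\frac2\pi.
\]

The next lemma provides two functions that serve both in the upper bound and in the construction of Section~\ref{sec:extremal}.

\begin{lemma}\label{lem:profile}
Let $d\in[0,1]$ and $a=a(d)$. There exist an open interval $J\subset(0,1)$ of length $1-d$ and nonnegative Lipschitz functions $g,h$ on $[0,1]$ such that $g(0)=1$, $h(0)=0$, $\eta:=h(1)\in[1/2,2]$, and the following properties hold.
\begin{enumerate}
\item[(i)] Almost everywhere, $ah'=g$, while $ag'=-h$ outside $J$ and $ag'=-(h+\eta)/4$ on $J$.
\item[(ii)] $a\,g(1)=\frac14\int_J(h+\eta)$.
\item[(iii)] For some constants $\mu\le\nu\le5$, we have
\[
g^2+h^2\le\mu,\qquad g^2+\tfrac14(h+\eta)^2\le\nu\qquad\text{on }[0,1].
\]
The first is an equality almost everywhere outside $J$, and the second is an equality on $J$.
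\end{enumerate}
\end{lemma}

\begin{proof}
Let $t$ correspond to $d$ in~\eqref{eq:a}. We first find points $z_k=g_k+\ii h_k$, $k=0,\dots,3$, in the closed first quadrant, with $0=h_0\le h_1\le h_2\le h_3=\eta$. Writing $\tilde z_k=g_k+\ii(h_k+\eta)/2$, we require that
\begin{enumerate}
\item[(a)] $|z_0|=|z_1|$, $|z_2|=|z_3|$, and the angles from $z_0$ to $z_1$ and from $z_2$ to $z_3$ add up to $\zeta$;
\item[(b)] $\tilde z_2=e^{\ii\xi/2}\tilde z_1$;
\item[(c)] $g_3=g_1-g_2$;
\item[(d)] either $h_1+h_2=2\eta/3$, or $h_1=0$ and $h_2\ge2\eta/3$.
\end{enumerate}

For $t\le t_0$, let $c=\sqrt{(8+3t^2)/(1+t^2)}$, so that $c>t$ and $ct\le1$. Take
\[
z_0=\sqrt{9+4t^2},\quad z_1=(c+\ii)(1-\ii t),\quad z_2=(c+\ii)(1+\ii t),\quad z_3=2t+3\ii.
\]
These points have the same modulus, and
\[
\tilde z_1=(c+2\ii)(1-\ii t/2),\qquad \tilde z_2=(c+2\ii)(1+\ii t/2).
\]
This gives (a) and (b). Moreover, $g_1-g_2=2t$ and $h_1+h_2=2$, which gives (c) and (d).

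For $t>t_0$, let $q=q(t)$. Equation~\eqref{eq:q} is equivalent to the second equality in
\[
c:=\frac{8-2tq}{4+3t^2}=\frac{3+q^2}{2-2tq},
\]
and hence $3/2\le c\le2$. Take
\[
z_0=z_1=1,\qquad z_2=c-1+\ii tc,\qquad z_3=2-c+\ii(tc+q).
\]
The two expressions for $c$ give, respectively,
\[
\tilde z_2-\tilde z_1=\frac{\ii t}2(\tilde z_1+\tilde z_2),\qquad z_3-z_2=\ii q(z_2+z_3).
\]
These identities yield (b) and (a), and (c) is clear. Condition (d) follows from $tc\ge2q$, which is equivalent to the inequality in~\eqref{eq:qbound}.

In both cases, we divide all the points by $z_0$. Conditions (a)--(d) are preserved, and the formulas show that $1/2\le\eta\le2$.

We now define $z=g+\ii h$ in three stages. First, $z$ rotates about the origin from $z_0$ to $z_1$ with angular speed $1/a$. Next, $\tilde z=g+\ii(h+\eta)/2$ rotates from $\tilde z_1$ to $\tilde z_2$ with angular speed $1/(2a)$, and we call this time interval $J$. Finally, $z$ rotates from $z_2$ to $z_3$ with angular speed $1/a$. The middle stage lasts $a\xi=1-d$, and the other two last $a\zeta=d$ in total. Property (i) holds by construction, and (ii) is a restatement of (c).

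For (iii), set $\mu=|z_2|^2$ and $\nu=|\tilde z_2|^2$. Since $g\le1$ and $h\le\eta\le2$, we have $\mu\le\nu\le5$. The difference
\[
|z|^2-|\tilde z|^2=h^2-\tfrac14(h+\eta)^2
\]
is a convex quadratic in $h$, symmetric about $\eta/3$, whose value at $h_2$ is $\mu-\nu$. By (d), it is at most $\mu-\nu$ in the middle stage, where $|\tilde z|^2=\nu$. It is at least $\mu-\nu$ in the last stage, where $|z|^2=\mu$. If the first stage has positive length, then $h_1+h_2=2\eta/3$. Hence $|z_1|^2=\mu$, and the same holds in that stage.
\end{proof}

Set $\cI=\int_0^1g^2$ and $J^c=[0,1]\setminus J$. Integration by parts, together with (i) and (ii), gives
\begin{equation}\label{eq:energy}
\cI=a\int_0^1gh'=a\,g(1)\eta-a\int_0^1g'h=\int_{J^c}h^2+\frac14\int_J(h+\eta)^2.
\end{equation}
Using (iii) and the Cauchy--Schwarz inequality, we also obtain
\begin{equation}\label{eq:mean}
d\mu+(1-d)\nu=2\cI,\qquad \cI\ge\Bigl(\int_0^1g\Bigr)^2=a^2\eta^2.
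\end{equation}
In particular, $1/\cI$ and the Lipschitz constants of $g$ and $h$ are bounded uniformly in $d$. The affine function
\[
\Lambda_d(x)=\frac{a(d)}{2\cI}\bigl(x\mu+(1-x)\nu\bigr)
\]
is nonincreasing and satisfies $\Lambda_d(d)=a(d)$.

\begin{proposition}\label{prop:norm}
For every $\cS\in\mathfrak U_N$ and every $d\in[0,1]$, we have
\[
\|A_\cS\|\le N\Lambda_d(D_\cS/N)+C.
\]
In particular, $\|A_\cS\|\le a(D_\cS/N)N+C$.
\end{proposition}

\begin{proof}
In Lemma~\ref{lem:profile}, $g$ is strictly decreasing and $h$ is nondecreasing. We may therefore define a continuous nonincreasing function $\psi:[0,1]\to[0,\eta]$ by $\psi(g(x))=h(x)$, and by $\psi=\eta$ on $[0,g(1)]$. By (iii) and~\eqref{eq:energy},
\begin{equation}\label{eq:psi}
\psi(s)^2\le\mu-s^2,\qquad(\psi(s)+\eta)^2\le4(\nu-s^2),\qquad\int_0^1\psi=\frac{\cI}a.
\end{equation}

Since $A_\cS$ is nonnegative, there is a nonzero vector $y\ge0$ such that $f=A_\cS^\top y$ satisfies $\|f\|=\|A_\cS\|\|y\|$. Normalize it so that $\max_jf_j=f_m=1$, and put $f_0=f_{N+1}=0$. At each vertex $v$, we have
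\begin{equation}\label{eq:jump}
f_{v+1}-f_v=\sum_{i:\,\ell_i=v}y_i-\sum_{i:\,r_i=v}y_i.
\end{equation}
Let $\sigma_v=f_v$ for $v<m$, and $\sigma_v=f_{v+1}$ for $v\ge m$. Then $\sum_{v=0}^N\sigma_v^2=\|f\|^2-1$. Write $\psi_v=\psi(\sigma_v)$.

For all $s,s'\in[0,1]$, we have $\int_s^{s'}\psi\le\psi(s)|s'-s|$. We sum this inequality along $f_0,f_1,\dots,f_m$ and along $f_{N+1},f_N,\dots,f_m$. By~\eqref{eq:jump},
\begin{equation}\label{eq:area}
\frac{2\cI}a\le\sum_{v=0}^N\psi_v|f_{v+1}-f_v|
\le\sum_{i=1}^Ny_i(\psi_{\ell_i}+\psi_{r_i})
\le\|y\|\Bigl(\sum_{i=1}^N(\psi_{\ell_i}+\psi_{r_i})^2\Bigr)^{1/2}.
\end{equation}
Let $\mathcal P$ be a longest path of the tree. Its edges contribute at most $4\sum_{v\in\mathcal P}\psi_v^2$ to the last sum. Assign each remaining edge to its endpoint $v$ farther from $\mathcal P$. This is a bijection onto the vertices outside $\mathcal P$, and the edge contributes at most $(\psi_v+\eta)^2$. By~\eqref{eq:psi}, the sum is at most $4(\Omega-\|f\|^2)$, where
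\[
\Omega=(D_\cS+1)\mu+(N-D_\cS)\nu+1.
\]
Consequently, \eqref{eq:area} yields
\[
\|A_\cS\|=\frac{\|f\|}{\|y\|}\le\frac a{\cI}\|f\|\sqrt{\Omega-\|f\|^2}
\le\frac{a\Omega}{2\cI}=N\Lambda_d(D_\cS/N)+\frac{a(\mu+1)}{2\cI}.
\]
The last term is bounded uniformly in $d$.
\end{proof}

\subsection{The norm of the inverse}

For $0<d\le1$, define $\phi=\phi(d)\in(0,\pi/2]$ and $b(d)$ by
\begin{equation}\label{eq:b}
(1-d)\,\phi\sin\phi=d\cos\phi,\qquad b(d)=\frac d\phi=\frac1{\phi+\cot\phi}.
\end{equation}
The function $\phi(d)$ is continuous and strictly increasing. Moreover, $b(1)=2/\pi$, and $b(d)\sim\sqrt d$ as $d\to0$. We also have
\begin{equation}\label{eq:bmin}
b(d)=\min_{0<\theta\le\pi/2}\frac{d\cos^2\theta+\sin^2\theta}{\theta+\sin\theta\cos\theta}.
\end{equation}
Indeed, for $\theta<\pi/2$, the derivative of the quotient has the sign of $(1-d)\theta\sin\theta-d\cos\theta$. Hence $\phi(d)$ is its only minimizer, and the value there is $d/\phi$. The quotients are affine and nondecreasing in $d$, and different values of $d$ have different minimizers. Therefore, $b$ is increasing and strictly concave.

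\begin{proposition}\label{prop:inverse}
Let $\cS\in\mathfrak U_N$ and $D=D_\cS$. For every $\theta\in(0,\pi/2]$, we have
\[
\|A_\cS^{-1}\|\le\frac{(D+1)\cos^2\theta+(N+3)\sin^2\theta}{\theta+\sin\theta\cos\theta}.
\]
In particular, $\|A_\cS^{-1}\|\le(1+3/D)\,b(D/N)N$.
\end{proposition}

\begin{proof}
A \emph{branch} at a vertex $o$ is a component of the tree with $o$ removed. If it has $m$ vertices, and their largest distance from $o$ is $H$, we call $H\cos^2\theta+m\sin^2\theta$ its \emph{load}. Each edge determines two branches, one at each endpoint. Their sizes add up to $N+1$, and their values of $H$ add up to at most $D+1$. Thus at most one of them has load greater than
\[
\Omega_0=\tfrac12\bigl((D+1)\cos^2\theta+(N+1)\sin^2\theta\bigr).
\]
As there are more vertices than edges, at some vertex $o$ all the branches have load at most $\Omega_0$.

Fix a branch at $o$, with parameters $m$ and $H$. Let $B$ be the zero-one matrix whose rows indicate the edges of the paths from $o$ to the vertices of the branch. Number these vertices by increasing distance from $o$. The $k$-th one has distance at most $\min\{k,H\}$, and hence
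\[
0\le[BB^\top]_{jk}\le\min\{j,k,H\}=[B_0B_0^\top]_{jk},
\]
where $B_0\in\mathbb R^{m\times H}$ is given by $[B_0y]_k=y_1+\dots+y_{\min\{k,H\}}$. It follows that $\|B\|\le\|B_0\|$.

Choose a nonzero $y\ge0$ attaining the norm of $B_0$. Set $\sigma_k=y_1+\dots+y_k$, and normalize $y$ so that $\sigma_H=\sin\theta$. Then
\[
\frac{\theta+\sin\theta\cos\theta}2=\int_0^{\sin\theta}\sqrt{1-s^2}\,ds
\le\sum_{k=1}^Hy_k\sqrt{1-\sigma_{k-1}^2}\le\|y\|\sqrt{\Omega-\|B_0y\|^2},
\]
where $\Omega=H+(m-H+1)\sin^2\theta\le\Omega_0+\sin^2\theta$. Multiplying by $\|B_0y\|$ and using $x\sqrt{\Omega-x^2}\le\Omega/2$, we get
\[
\|B\|\le\beta:=\frac{\Omega_0+\sin^2\theta}{\theta+\sin\theta\cos\theta}.
\]

In~\eqref{eq:pencil}, we may assume that $u_o=0$. On each branch, $u$ is then the image under $B$ of its increments along the edges. Summing over the branches gives
\[
u^\top L_\cE u\le4\|u\|^2\le4\beta^2\,u^\top L_\cS u.
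\]
Thus $\|A_\cS^{-1}\|\le2\beta$, which is the first claim. For the second, take $\theta=\phi(D/N)$ and use~\eqref{eq:bmin}.
\end{proof}

\section{Extremal interval families}\label{sec:extremal}

In this section, we show that one family attains both bounds. By~\eqref{eq:pencil}, we need a vector that is smooth along the grid and oscillates along the tree, and a second vector with the opposite behaviour. The construction combines the zig-zag, star and sliding-window examples of~\cite{GNS}.

Let $5\le D\le N$ and $d=D/N$, and let $J,g,h$ be given by Lemma~\ref{lem:profile}. Set
\[
H=\Bigl\lfloor\frac{D-1}4\Bigr\rfloor,\qquad m=\Bigl\lfloor\frac{N-D}4\Bigr\rfloor,\qquad K=H+m.
\]
Then $H\ge1$, $N-7\le4K\le N-1$ and $m=(1-d)K+O(1)$. Choose a set $\mathcal J\subset\{1,\dots,K-1\}$ of $m$ consecutive integers that differs from $\{k:k/K\in J\}$ in $O(1)$ elements. We divide the vertices $0,\dots,4K-1$ into $K$ \emph{levels}, where level $k$ consists of
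\[
v^-_{k,\varepsilon}=2K-2k+\varepsilon,\qquad v^+_{k,\varepsilon}=2K+2k-2+\varepsilon,\qquad\varepsilon\in\{0,1\}.
\]
Let $k_1<\dots<k_H=K$ be the levels outside $\mathcal J$. The tree is built in three steps.
\begin{enumerate}
\item For each parity $\varepsilon$, take the zig-zag path
\begin{equation}\label{eq:zigzag}
v^-_{k_1,\varepsilon},\ v^+_{k_1,\varepsilon},\ v^-_{k_2,\varepsilon},\ v^+_{k_2,\varepsilon},\ \dots,\ v^-_{K,\varepsilon},\ v^+_{K,\varepsilon}.
\end{equation}
Join the first vertices of the two paths by an edge. The resulting path is the \emph{spine}.
\item For $k\in\mathcal J$ and each $\varepsilon$, attach $v^-_{k,\varepsilon}$ as a leaf to $v^+_{K,\varepsilon}$, and $v^+_{k,\varepsilon}$ as a leaf to $v^-_{K,\varepsilon}$. The diameter is now $D_0\in\{4H-1,4H+1\}$, so that $0\le D-D_0\le N+1-4K$.
\item Add the vertices $4K,\dots,N$, of which there are at most eight, one at a time. Attach each of the first $D-D_0$ to an end of a longest path, and each of the others to the neighbour of such an end.
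\end{enumerate}
The tree has diameter $D$. We denote the corresponding family by $\cS_{N,D}\in\mathfrak U_N$.

We next define the two vectors. Extend $h$ to an odd function on $[-1,1]$, and set
\[
u_j=h(2j/N-1),\qquad j=0,\dots,N.
\]
With $\phi=\phi(d)$, let $w$ take the value $(-1)^\varepsilon\sin(r\phi/(2H))$ at the $r$-th vertex of the path~\eqref{eq:zigzag}, $r=1,\dots,2H$. At each vertex added in steps 2 and 3, let $w$ take the same value as at the vertex to which it is attached.

\begin{lemma}\label{lem:test}
For $\cS=\cS_{N,D}$, we have
\begin{equation}\label{eq:test}
\frac{u^\top L_\cS u}{u^\top L_\cE u}\ge\Bigl(1-\frac CN\Bigr)a(d)^2N^2,\qquad
\frac{w^\top L_\cE w}{w^\top L_\cS w}\ge\Bigl(1-\frac CD\Bigr)b(d)^2N^2.
\end{equation}
Moreover,
\begin{equation}\label{eq:alternate}
2w_0^2+2w_N^2+\sum_{j=1}^N(w_{j-1}+w_j)^2\le\frac CN\|w\|^2.
\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality and the relation $ah'=g$,
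\[
u^\top L_\cE u\le\frac2N\int_{-1}^1(h')^2=\frac{4\cI}{a^2N}.
\]
At the vertex $v^\pm_{k,\varepsilon}$, the value of $u$ is $\pm h(k/K)+O(1/N)$. With $O(1)$ exceptions, each level $k\notin\mathcal J$ accounts for four spine edges, along which $u$ changes in modulus by $2h(k/K)+O(1/N)$. Each level $k\in\mathcal J$ accounts for four leaf edges, along which the change is $h(k/K)+\eta+O(1/N)$. Comparing sums with integrals and using~\eqref{eq:energy}, we find
\[
u^\top L_\cS u=16K\int_{J^c}h^2+4K\int_J(h+\eta)^2+O(1)=4N\cI+O(1).
\]
This proves the first inequality in~\eqref{eq:test}.

We turn to $w$. All its entries have modulus at most $\phi$, and at least $2K$ of them have modulus at least $\sin(\phi/2)$. Hence $\|w\|^2$ is comparable with $N\phi^2$. Consecutive grid indices have opposite parities. Thus, with $O(1)$ exceptions, either $j-1$ and $j$ are both leaves and $w_{j-1}+w_j=0$, or they are spine vertices in equal or adjacent levels and $w_{j-1}+w_j=O(\phi/D)$. The left side of~\eqref{eq:alternate} is therefore $O(\phi^2)$, which proves~\eqref{eq:alternate}. This left side equals $4\|w\|^2-w^\top L_\cE w$, so
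\begin{equation}\label{eq:four}
w^\top L_\cE w=4\|w\|^2\bigl(1+O(1/N)\bigr).
\end{equation}

Put $\tau=\phi+\sin\phi\cos\phi$. Summing over the spine and the leaves, we obtain
\[
\|w\|^2=\frac D\phi\int_0^\phi\sin^2x\,dx+(N-D)\sin^2\phi+O(N\phi^2/D).
\]
The main term is at least $\frac N3\sin^2\phi$, and by~\eqref{eq:b} it equals $D\tau/(2\phi)$. Only the spine edges contribute to $w^\top L_\cS w$. Therefore,
\[
\|w\|^2=\frac{D\tau}{2\phi}\bigl(1+O(1/D)\bigr),\qquad
w^\top L_\cS w\le\frac{\phi^2}{H^2}+\frac\phi H\int_0^\phi\cos^2x\,dx
=\frac{2\phi\tau}D\bigl(1+O(1/D)\bigr).
\]
Since $D/\phi=b(d)N$, these estimates and~\eqref{eq:four} give the second inequality in~\eqref{eq:test}.
\end{proof}

We can now determine the worst conditioning for a prescribed diameter.

\begin{theorem}\label{thm:diameter}
Let $5\le D\le N$ and $d=D/N$, and let $a$ and $b$ be defined by~\eqref{eq:a} and~\eqref{eq:b}. With maxima taken over all $\cS\in\mathfrak U_N$ of diameter $D$, we have
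\begin{align*}
\max\|A_\cS\|&=a(d)N+O(1),\\
\max\|A_\cS^{-1}\|&=b(d)N\bigl(1+O(1/D)\bigr),\\
\max\kappa_2(A_\cS)&=a(d)b(d)N^2\bigl(1+O(1/D)\bigr).
\end{align*}
The family $\cS_{N,D}$ attains all three values within the stated errors.
\end{theorem}

\begin{proof}
The upper bounds follow from Propositions~\ref{prop:norm} and~\ref{prop:inverse}. The lower bounds follow from~\eqref{eq:pencil} and Lemma~\ref{lem:test}.
\end{proof}

It remains to optimize the diameter.

\begin{theorem}\label{thm:worst}
The product $a(d)b(d)$ attains its maximum $\gamma$ on $(0,1]$ at a unique point $d_*$. Moreover, $d_*<1$, $\gamma>4/\pi^2$, and
\[
\max_{\cS\in\mathfrak U_N}\kappa_2(A_\cS)=\gamma N^2+O(N).
\]
If $\cS_N\in\mathfrak U_N$ and $\kappa_2(A_{\cS_N})\sim\gamma N^2$, then $D_{\cS_N}/N\to d_*$.
\end{theorem}

\begin{proof}
Fix $x\in(0,1]$, apply Proposition~\ref{prop:norm} to $\cS_{N,\lceil xN\rceil}$, and let $N\to\infty$. By Theorem~\ref{thm:diameter}, we obtain $a(x)\le\Lambda_d(x)$ for all $d$, with equality for $d=x$. Hence $a$ is concave and nonincreasing. Since $b$ is strictly concave, so is $\log(ab)$. As $ab$ is continuous and tends to zero at $0$, it has a unique maximizer $d_*$.

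As $t\to0$ in~\eqref{eq:a}, we have $1/a=\pi/2-2t/3+O(t^3)$ and $1-d=O(t)$. By~\eqref{eq:b}, $\cot\phi=O(t)$, and so $1/b=\phi+\cot\phi=\pi/2+O(t^3)$. Thus $ab>4/\pi^2=a(1)b(1)$ for small $t>0$, and $d_*<1$.

By Propositions~\ref{prop:norm} and~\ref{prop:inverse}, every family with diameter $D=dN$ satisfies
\[
\kappa_2(A_\cS)\le(1+C/D)\,a(d)b(d)N^2.
\]
For a sufficiently small fixed $\delta>0$, the right side is at most $\gamma N^2/2$ when $d\le\delta$. When $d\ge\delta$, it is $a(d)b(d)N^2+O(N)$. This proves the upper bound and the last assertion. Finally, the concave functions $a$ and $b$ are Lipschitz near the interior point $d_*$. Theorem~\ref{thm:diameter} with $D=\lceil d_*N\rceil$ therefore gives the lower bound.
\end{proof}

\begin{remark}
Numerical evaluation of~\eqref{eq:a} and~\eqref{eq:b} locates the maximum at $t\approx0.246$, where
\[
d_*\approx0.654,\qquad\gamma\approx0.4360,\qquad J\approx(0.07,0.42).
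\]
Thus about $35\%$ of the vertices of the extremal construction are leaves, and they occupy two bands of the grid on either side of its centre. These decimal values are not used in the proofs.
\end{remark}

\begin{remark}
Without a restriction on the diameter, the preceding results give
\[
\max_{\cS\in\mathfrak U_N}\|A_\cS\|\sim\frac N{4\arctan(1/3)},\qquad
\max_{\cS\in\mathfrak U_N}\|A_\cS^{-1}\|\sim\frac{2N}\pi.
\]
The two maxima cannot be approached by the same families. The worst condition number among paths is asymptotic to $4N^2/\pi^2\approx0.4053N^2$. For $D\to\infty$ with $D=o(N)$, the worst condition number for diameter $D$ is asymptotic to $a(0)N^{3/2}D^{1/2}$.
\end{remark}

\section{Random unisolvent families}\label{sec:random}

In this section, $\cS$ is uniformly distributed on $\mathfrak U_N$, so that $\mathcal G_\cS$ is a uniform labelled tree on $n=N+1$ vertices. We write $Z_N=O_{\mathbb P}(c_N)$ when the sequence $Z_N/c_N$ is tight.

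We first estimate the effect of a random relabelling. The proof uses the variance of a doubly indexed permutation statistic, a classical quantity~\cite{Da}.

\begin{lemma}\label{lem:perm}
Let $n\ge4$, and let $X,Y$ be real symmetric $n\times n$ matrices with zero row sums, with $X$ positive semidefinite. If $R$ is a uniformly random permutation matrix, then
\[
\mathbb E\Bigl\|X^{1/2}RYR^\top X^{1/2}-\frac{\tr Y}{n-1}X\Bigr\|_F^2
\le\frac3{n-3}\|Y\|_F^2\sum_vX_{vv}^2.
\]
\end{lemma}

\begin{proof}
Permutations act by conjugation on the symmetric matrices with zero row sums. Such a matrix is freely determined by its off-diagonal entries, so this is the permutation representation on unordered pairs. It is the sum of three inequivalent absolutely irreducible representations, of dimensions $1$, $n-1$ and $n(n-3)/2$; see~\cite{Di}. Let $\Gamma=I_n-\mathbf1\mathbf1^\top/n$. The first component is spanned by $\Gamma$, and the second consists of the matrices $\Gamma\diag(z)\Gamma$ with $z\perp\mathbf1$. We indicate the three orthogonal projections by the subscripts $0,1,2$.

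We have $Y_0=\Gamma\tr Y/(n-1)$. For any symmetric $Z$ with zero row sums, the Schur orthogonality relations give
\[
\mathbb E\bigl\langle R(Y-Y_0)R^\top,Z\bigr\rangle_F^2
=\frac{\|Y_1\|_F^2\|Z_1\|_F^2}{n-1}+\frac{2\|Y_2\|_F^2\|Z_2\|_F^2}{n(n-3)}.
\]
For $z\perp\mathbf1$, we have $\|\Gamma\diag(z)\Gamma\|_F^2=(1-2/n)\|z\|^2$ and $\langle Z,\Gamma\diag(z)\Gamma\rangle_F=\sum_vZ_{vv}z_v$. Hence
\[
\|Z_1\|_F^2\le\frac n{n-2}\sum_vZ_{vv}^2.
\]
Write $X=\sum_j\lambda_jy_jy_j^\top$, where the $y_j$ form an orthonormal basis of $\mathbf1^\perp$. Apply these formulas to $Z=(y_jy_k^\top+y_ky_j^\top)/2$, for which $\|Z\|_F\le1$. After multiplying by $\lambda_j\lambda_k$ and summing over $j,k$, we see that the expectation in the statement is at most
\[
\|Y\|_F^2\Bigl(\frac n{(n-1)(n-2)}\sum_vX_{vv}^2+\frac{2(\tr X)^2}{n(n-3)}\Bigr).
\]
The claim follows from $(\tr X)^2\le n\sum_vX_{vv}^2$ and $n(n-3)\le(n-1)(n-2)$.
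\end{proof}

The shape of the tree enters through its distances. For any tree Laplacian $L$ and any $w\perp\mathbf1$, there is the standard identity
\begin{equation}\label{eq:distance}
w^\top L^+w=-\frac12\sum_{v,v'}\dist(v,v')\,w_vw_{v'}.
\end{equation}
Indeed, if an edge splits the vertices into $V$ and $V'$, the squared increment of $L^+w$ along it is $(\sum_Vw_v)^2=-\sum_Vw_v\sum_{V'}w_{v'}$. Summing over the edges gives~\eqref{eq:distance}. Taking for $w$ a coordinate vector minus its mean, we obtain
\begin{equation}\label{eq:diagonal}
[L_\cS^+]_{vv}\le D_\cS,\qquad[L_\cE^+]_{vv}\le N.
\end{equation}

Let $\mathbf e$ be the standard Brownian excursion on $[0,1]$, and let $\check{\mathbf e}(x,y)$ be its minimum between $x$ and $y$. We define the random variable
\begin{equation}\label{eq:theta}
\Theta=2\sup\Bigl\{\int_0^1\!\!\int_0^1\check{\mathbf e}(x,y)w(x)w(y)\,dx\,dy\ :\ \int_0^1w=0,\ \int_0^1w^2\le1\Bigr\}.
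\end{equation}

\begin{lemma}\label{lem:crt}
We have $D_\cS=O_{\mathbb P}(N^{1/2})$, and $N^{-3/2}\|L_\cS^+\|\to\Theta$ in distribution. Moreover, $0<\Theta<\infty$ almost surely.
\end{lemma}

\begin{proof}
We use Aldous's theorem~\cite{Al} in the following form; see~\cite{Go}. The uniform labelled tree, with the metric $n^{-1/2}\dist$ and the uniform probability measure, converges in distribution in the Gromov--Hausdorff--Prokhorov topology. The limit $\mathcal T$ is the compact quotient of $[0,1]$, with Lebesgue measure, by the pseudometric
\[
2\bigl(\mathbf e(x)+\mathbf e(y)-2\check{\mathbf e}(x,y)\bigr).
\]
This gives the assertion on $D_\cS$.

For a compact metric probability space $\mathcal X=(\mathcal X,\delta,\mathfrak m)$, set
\[
\Theta(\mathcal X)=\sup\Bigl\{-\frac12\iint\delta(x,y)w(x)w(y)\,d\mathfrak m\,d\mathfrak m\ :\ \int w\,d\mathfrak m=0,\ \int w^2d\mathfrak m\le1\Bigr\}.
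\]
This quantity is finite. It does not change when $\delta$ is pulled back by a measure-preserving map, because $w$ may be replaced by its conditional expectation. Hence $\Theta(\mathcal T)=\Theta$. By~\eqref{eq:distance}, its value on the rescaled tree is $n^{-3/2}\|L_\cS^+\|$.

The same invariance shows that, for any coupling $\mathfrak p$ of the measures of two such spaces,
\[
|\Theta(\mathcal X)-\Theta(\mathcal X')|\le\tfrac12\|\delta-\delta'\|_{L^2(\mathfrak p\otimes\mathfrak p)}.
\]
Along a convergent sequence of spaces, the diameters are bounded, and there are couplings that give mass tending to one to correspondences whose distortion tends to zero~\cite[Section~6]{Mi}. Thus $\Theta(\cdot)$ is continuous, and the convergence in distribution follows.

Finally, the support of the measure on $\mathcal T$ almost surely contains two points at some distance $r>0$. Let $B_1,B_2$ be the balls of radius $r/10$ around them, and let $w=\mathbf1_{B_1}/\mathfrak m(B_1)-\mathbf1_{B_2}/\mathfrak m(B_2)$. This function has mean zero, and the quadratic form at $w$ is at least $3r/5$. Hence $\Theta>0$.
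\end{proof}

We state the next result for a general matrix $Q$, so that it also applies in Section~\ref{sec:cheb}.

\begin{proposition}\label{prop:random}
Fix $c\ge1$, and let $Q=Q_N$ be deterministic symmetric matrices with $L_\cE\preceq Q\preceq cL_\cE$. Then
\[
\varrho(L_\cS,Q)=2\|Q^+\|+O_{\mathbb P}(N^{3/2}),\qquad
\varrho(Q,L_\cS)=\frac{\tr Q}N\|L_\cS^+\|+O_{\mathbb P}(N).
\]
\end{proposition}

\begin{proof}
Relabelling the tree by an independent uniform permutation preserves its distribution and leaves $\|L_\cS^+\|$ unchanged. We may therefore replace $L_\cS$ by $RL_\cS R^\top$, and apply Lemma~\ref{lem:perm} conditionally on $\cS$.

For the first formula, take $X=Q^+$ and $Y=L_\cS$, whose trace is $2N$. Since $Q^+\preceq L_\cE^+$, inequality~\eqref{eq:diagonal} gives $\sum_vX_{vv}^2=O(N^3)$. By the Pr\"ufer code, each degree of the tree is distributed as $1+\mathrm{Bin}(n-2,1/n)$, so $\mathbb E\|L_\cS\|_F^2=O(N)$. Therefore, $X^{1/2}RYR^\top X^{1/2}-2X$ has norm $O_{\mathbb P}(N^{3/2})$.

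For the second formula, take $X=L_\cS^+$ and $Y=Q$, with $R^\top$ in place of $R$. Here $\|Q\|_F^2\le16c^2n$ and $\sum_vX_{vv}^2\le nD_\cS^2=O_{\mathbb P}(N^2)$. The corresponding difference has norm $O_{\mathbb P}(N)$.
\end{proof}

\begin{theorem}\label{thm:random}
Let $\cS$ be uniformly distributed on $\mathfrak U_N$, and let $\Theta$ be defined by~\eqref{eq:theta}. As $N\to\infty$, we have $\|A_\cS\|/N\to\sqrt2/\pi$ in probability, and
\[
\frac{\|A_\cS^{-1}\|}{N^{3/4}}\to\sqrt{2\Theta},\qquad
\frac{\kappa_2(A_\cS)}{N^{7/4}}\to\frac2\pi\sqrt\Theta
\]
in distribution.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:random} with $Q=L_\cE$, for which
\[
\tr Q=2N,\qquad\|Q^+\|=\frac1{4\sin^2(\pi/(2n))}\sim\frac{N^2}{\pi^2}.
\]
The three limits now follow from~\eqref{eq:pencil} and Lemma~\ref{lem:crt}.
\end{proof}

\begin{remark}
Since $\Theta>0$ almost surely, for any sequence $c_N=o(N^{7/4})$ the proportion of unisolvent families with $\kappa_2(A_\cS)\le c_N$ tends to zero. The exponent $7/4$ is also the worst one that Theorem~\ref{thm:diameter} allows for diameters of order $\sqrt N$.
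\end{remark}

\section{Moment matrices for the first kind Chebyshev weight}\label{sec:cheb}

For any grid, weight and basis, the factorization $M_\cS=A_\cS M_\cE$ shows that $\kappa_2(M_\cS)$ and $\kappa_2(A_\cS)$ agree up to a factor $\kappa_2(M_\cE)$. In this section, we obtain the exact constants for
\begin{equation}\label{eq:cheb}
x_j=-\cos\frac{j\pi}N,\qquad\omega(x)=\frac1{\sqrt{1-x^2}},\qquad
p_0=\frac1{\sqrt\pi},\quad p_k=\sqrt{\frac2\pi}\,T_k\quad(k\ge1).
\end{equation}
Up to the normalization of the basis, this is the diagonal configuration of~\cite[Section~3]{GNS} in the limit where the cells touch.

Let $\theta_k=k\pi/(2N)$, $k=0,\dots,N-1$. Let $U$ be the orthogonal cosine matrix whose columns are the normalized vectors $(\cos((2j-1)\theta_k))_{j=1}^N$. The substitution $x=-\cos\theta$ gives
\[
M_\cE=\sqrt{\frac\pi N}\,U\diag\Bigl((-1)^k\frac{\sin\theta_k}{\theta_k}\Bigr),
\]
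where the quotient is $1$ for $k=0$. Set
\[
W=U\diag\Bigl(\frac{\theta_k^2}{\sin^2\theta_k}\Bigr)U^\top,\qquad Q=\nabla^\top W\nabla.
\]
Then $\|M_\cE^{-1}\nabla u\|^2=(N/\pi)\,u^\top Qu$, and therefore
\begin{equation}\label{eq:chebpencil}
\kappa_2(M_\cS)^2=\varrho(L_\cS,Q)\,\varrho(Q,L_\cS),\qquad
L_\cE\preceq Q\preceq\frac{\pi^2}4L_\cE.
\end{equation}

\begin{theorem}\label{thm:cheb}
Let the grid, the weight and the basis be given by~\eqref{eq:cheb}, and let $N\to\infty$.
\begin{enumerate}
\item[(i)] If $D=D_N\le N$ tends to infinity, the maximum of $\kappa_2(M_\cS)$ over the unisolvent families of diameter $D$ is asymptotic to $\frac\pi2a(D/N)b(D/N)N^2$.
\item[(ii)] The maximum of $\kappa_2(M_\cS)$ over $\mathfrak U_N$ is asymptotic to $\frac\pi2\gamma N^2$.
\item[(iii)] If $\cS$ is uniformly distributed on $\mathfrak U_N$, then $N^{-7/4}\kappa_2(M_\cS)\to\sqrt{2\Theta/3}$ in distribution.
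\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:chebpencil}, we have $\kappa_2(M_\cS)\le\frac\pi2\kappa_2(A_\cS)$. Together with Theorems~\ref{thm:diameter} and~\ref{thm:worst}, this gives the upper bounds in (i) and (ii).

The Laplacian of the path on $N$ vertices is $\Delta=U\diag(4\sin^2\theta_k)U^\top$. Hence $W=\chi(\Delta)$ for a fixed continuous function $\chi$ on $[0,4]$, with $\chi(0)=1$ and $\chi(4)=\pi^2/4$. If the Rayleigh quotients of $\Delta$ along a sequence of vectors tend to $0$ or to $4$, their spectral measures concentrate at that endpoint. The Rayleigh quotients of $W$ then tend to $1$ or to $\pi^2/4$, respectively.

We apply this to the vectors $u,w$ of Lemma~\ref{lem:test}. The derivative of the odd extension of $h$ is Lipschitz, uniformly in $d$. Thus $y=\nabla u$ satisfies $y^\top\Delta y=O(N^{-3})$, while $\|y\|^2\ge4\eta^2/N$. For $y=\nabla w$, we have
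\[
y^\top(4I_N-\Delta)y=2y_1^2+2y_N^2+\sum_{j=1}^{N-1}(y_j+y_{j+1})^2.
\]
Since $y_j+y_{j+1}=(w_j+w_{j+1})-(w_{j-1}+w_j)$, this is $O(\|y\|^2/N)$ by~\eqref{eq:alternate} and~\eqref{eq:four}. Consequently,
\[
u^\top Qu\sim u^\top L_\cE u,\qquad w^\top Qw\sim\frac{\pi^2}4\,w^\top L_\cE w.
\]
Now~\eqref{eq:test} and~\eqref{eq:chebpencil} give the lower bound in (i). The choice $D=\lceil d_*N\rceil$ gives the one in (ii).

For (iii), the argument used for $u$ also applies to the vector with entries $\cos((j+\frac12)\pi/n)$, which is an eigenvector of $L_\cE$ for its least positive eigenvalue. Together with $Q\succeq L_\cE$, this yields $\|Q^+\|\sim N^2/\pi^2$. Moreover, $\nabla\nabla^\top-\Delta=\diag(1,0,\dots,0,1)$, and hence
\[
\tr Q=\tr(W\Delta)+O(1)=4\sum_{k=0}^{N-1}\theta_k^2+O(1)=\frac{\pi^2}3N+O(1).
\]
By Proposition~\ref{prop:random}, Lemma~\ref{lem:crt} and~\eqref{eq:chebpencil}, the variable $N^{-7/2}\kappa_2(M_\cS)^2$ converges in distribution to $\frac2{\pi^2}\cdot\frac{\pi^2}3\Theta=\frac23\Theta$.
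\end{proof}

\section{Conclusions and Future Work}

We have determined how much conditioning can be lost when the cells of a grid are replaced by another unisolvent family on the same grid. The largest spectral condition number of the interval matrix is $\gamma N^2+O(N)$, and for each diameter $D\ge5$ the largest value is known up to a factor $1+O(1/D)$. A uniformly random family has condition number of order $N^{7/4}$, with a limit law expressed through the Brownian excursion. In the Chebyshev setting~\eqref{eq:cheb}, the corresponding asymptotics hold for the moment matrix, although the cells themselves give a condition number below $\pi/2$.

Our results are asymptotic and do not identify the exact maximizers for a fixed $N$. It would also be useful to treat data given as averages, which amounts to rescaling the rows of $A_\cS$, and to find the best row scaling for a given tree. A further problem is to compute the constants of Theorem~\ref{thm:cheb} for other Jacobi weights on their Gauss--Lobatto grids.

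\end{document}
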